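# Averaging and interpolating distant frames on the Stiefel manifold: uniqueness, metrics and computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Riemannian barycenters on the Stiefel manifold $St(n,p)$ without assuming that the data are close to each other. We work with the $\alpha$-metrics of Hüper, Markina and Silva Leite for $-1<\alpha\le-\frac12$, a range that includes the Euclidean metric. Closeness is replaced by the condition that the columns of the $k$ given frames be jointly linearly independent, which holds generically if $n\ge kp$.

Under this condition, we prove (1) that the barycenter is unique for all weights, satisfies a global variance inequality, and embeds the simplex of weights analytically. We give (2) an algorithm for the barycenter, and for the Riemannian logarithm when $k=2$, whose linear rate is independent of $n$ and $p$. For fixed $\alpha$, $k$ and conditioning of the data, accuracy $\epsilon$ costs $\mathcal O(np^2+p^3\log^4(2p/\epsilon))$ flops. We show (3) that for $n>kp$, all local barycenters of arbitrary data are global. The range of metrics is optimal: for $p\ge2$, uniqueness fails for every $\alpha>-\frac12$, including the canonical metric. The same method shows that clamped splines of least Euclidean acceleration through independent data are unique.

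## 1 Introduction

Weighted averaging underlies interpolation, clustering and finite element methods for manifold-valued data. On the Stiefel manifold, it leads to the *barycenter problem*:

> Given $U_1,\dots,U_k\in St(n,p)$ and weights $w_i\ge0$ with $\sum_iw_i=1$, minimize
> $$F(X)=\sum_{i=1}^kw_i\operatorname{dist}(X,U_i)^2,\qquad X\in St(n,p).$$

A global minimizer is called a *barycenter*. For $k=2$, the task amounts to finding a shortest geodesic.

The standard uniqueness theorem for barycenters requires the data to lie in a ball whose radius is at most half the injectivity radius [2]. On $St(n,p)$, this is at most $\pi/2$ [1]. Two frames with orthogonal column spaces, however, are at Euclidean geodesic distance at least $\frac\pi2\sqrt p$. Computations routinely leave the guaranteed range. Zimmermann and Hüper [27], for instance, recover geodesics of length $5\pi$ on $St(2000,500)$.

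Two findings of [27] motivate this work. Locally, the Stiefel logarithm lies in the column span of its two arguments. Moreover, the Euclidean metric stands out in the experiments with the shooting method. We show that the column span of the data governs the *global* problem for any number of frames, and that the Euclidean metric is the exact threshold for this to happen.

Call $U_1,\dots,U_k$ *independent* if $(U_1|\cdots|U_k)\in\mathbb R^{n\times kp}$ has rank $kp$. For positive weights, we measure independence by the smallest singular value
$$\sigma=\sigma_{\min}\left(\sqrt{w_1}\,U_1|\cdots|\sqrt{w_k}\,U_k\right).\tag{1}$$
Note that $\sigma^2\le\min_iw_i$. Throughout, $k\ge2$ and $n>p$.

**Original contributions.** The first four items concern $-1<\alpha\le-\frac12$.

- Independent frames have exactly one barycenter $X$. It lies in their column span, and for positive weights, $F(\widetilde X)\ge F(X)+\sigma\|\widetilde X-X\|_F^2$ on the whole manifold (Theorem 6).
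- If $n>kp$, then $F$ has no spurious local minima, whatever the data (Theorem 6).
- Independent frames span a nondegenerate analytic Riemannian simplex, regardless of their distances (Theorem 7).
- The barycenter of independent frames, and the minimal logarithm of an independent pair, can be computed at the cost of one QR-decomposition plus $p^3$ times a factor polynomial in $1/\sigma$ and $\log(2p/\epsilon)$ (Theorem 9).
- For every $\alpha>-\frac12$, $p\ge2$ and $n\ge kp$, there are independent frames with several barycenters (Proposition 8).
- Independent Hermite data that include both end velocities have exactly one interpolant of least Euclidean acceleration (Theorem 10).

**Related work.** Local uniqueness of barycenters is due to Karcher [15], Kendall [16] and Afsari [2]. It is the basis of the Stiefel statistics in [9]; see [5] for cheaper substitutes. For $p=1$, independent data lie in an open hemisphere, and uniqueness is known [8, 16]. For fixed weights, almost every data set has a unique barycenter [3]. This does not prevent jumps when the weights vary, as they do in barycentric interpolation [22]. Nondegeneracy criteria for small Riemannian simplices are given in [10]. Global variance inequalities are classical under nonpositive curvature [23].

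Geodesics with prescribed endpoints are computed in [6, 19, 20, 24, 26, 27]. These methods are not guaranteed to find a shortest geodesic between distant frames; see the discussion in [18]. For the canonical metric, no general closed form exists [25].

Several ideas used below have precedents. That an unused dimension turns local into global optimality is the principle behind low-rank semidefinite programming [7, 14]. Exact energy expansions around a critical point are used for uniqueness of Ginzburg–Landau minimizers and sphere-valued harmonic maps in [13]. There, positivity comes from a positive scalar solution. For $p\ge2$ we deal with a system, and Lemma 4 takes over this role. Our algorithm is a Uzawa iteration [4] with a safeguard modeled on normal maps [21].

**Notational specifics.** We write $\langle M,N\rangle=\operatorname{tr}(M^TN)$, and $\|\cdot\|_F$, $\|\cdot\|_2$ for the Frobenius and spectral norms. The Euclidean norm of a vector is $|\cdot|$. The symmetric and skew-symmetric parts of $M$ are $\operatorname{sym}M$ and $\operatorname{skew}M$. Primes denote derivatives in $t$. The letters $u,v,z$ stand for functions whose values are *row* vectors in $\mathbb R^{1\times p}$.

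## 2 The Stiefel manifold

Let $St(n,p)=\{X\in\mathbb R^{n\times p}\mid X^TX=I_p\}$. A tangent vector at $X$ has the form $\Delta=XA+B$, where $A=X^T\Delta$ is skew and $X^TB=0$. For $\alpha>-1$, put
$$\beta=\frac1{2(\alpha+1)},\qquad c=\beta-1,\qquad\mu=1-2\beta.$$
The $\alpha$-metric of [12] assigns to $\Delta$ the squared length $\|\Delta\|_F^2+c\|A\|_F^2$. The Euclidean metric has $\alpha=-\frac12$ and the canonical metric has $\alpha=0$. The range $-1<\alpha\le-\frac12$ corresponds to $c\ge0$.

We use the following standard facts, see [17]. Any two points are joined by a shortest geodesic. If it is unique and its index form is positive definite, then its endpoints are not cut points of each other. Near such a pair, $\operatorname{Log}_X(U)$ and $\operatorname{dist}(X,U)^2$ are analytic, since the metric is, and the gradient of the latter in $X$ is $-2\operatorname{Log}_X(U)$.

### The geodesic equation as a linear system

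By [12] (see also [27, §2]), the geodesic with $Y(0)=X$ and $Y'(0)=\Delta$ is
$$Y(t)=e^{t\Omega}Xe^{t\mu A},\qquad\Omega=2\beta XAX^T+BX^T-XB^T.\tag{2}$$
Differentiation gives $Y'=e^{t\Omega}\Delta e^{t\mu A}$, hence $Y^TY'=A$, and
$$Y''=e^{t\Omega}(XA^2-2cBA-XB^TB)e^{t\mu A}.$$
Therefore
$$\mathcal LY:=Y''+2cY'A+Y\Lambda=0,\qquad\Lambda(t)=e^{-t\mu A}(B^TB+\mu A^2)e^{t\mu A}.\tag{3}$$
With the geodesic fixed, $\mathcal L$ is a linear operator that acts on each row separately. In particular, $q^TX=q^T\Delta=0$ implies $q^TY\equiv0$. So the columns of $Y(t)$ lie in the column span of $(X|\Delta)$.

The substitution $u=ve^{t\mu A}$ makes the coefficients constant. Since $\mu+c=-\beta$ and $\mu+2c+1=0$,
$$\mathcal Lu=\left(v''-2\beta v'A+vB^TB\right)e^{t\mu A}.\tag{4}$$

**Lemma 1.** *If $\mathcal Lu=-\lambda u$ with $\lambda\ge0$ and $u(1)=0$, then $|u(t)|\le|u'(1)|$ on $[0,1]$.*

*Proof.* As $A$ is skew, (4) shows that $|v'|^2+|vB^T|^2+\lambda|v|^2$ is constant. Its value at $t=1$ is $|u'(1)|^2$. Hence $|v'|\le|u'(1)|$, and $|u(t)|=|v(t)|\le(1-t)|u'(1)|$. ∎

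This bound does not depend on the length of the geodesic, which is why no closeness assumption will be needed.

## 3 The global barycenter problem

Unless stated otherwise, $c\ge0$ and all weights are positive.

### 3.1 An energy identity for geodesic stars

A *star* is a tuple $Z=(Z_1,\dots,Z_k)$ of matrix-valued $H^1$-functions on $[0,1]$, its *legs*, with a common initial value $Z(0)$. Let $\mathcal H_0$ denote the stars with $Z_i(1)=0$ for all $i$; the matrix size will be clear from the context. Products and derivatives are taken leg by leg, and
$$(Z,\widetilde Z)=\sum_iw_i\int_0^1\langle Z_i,\widetilde Z_i\rangle\,dt,\qquad\|Z\|^2=(Z,Z).$$
On $\mathcal H_0$, Wirtinger's inequality gives $\|Z\|\le\frac2\pi\|Z'\|$.

A star is *admissible* if it takes values in $St(n,p)$ and $Z_i(1)=U_i$. Its energy is
$$E(Z)=\|Z'\|^2+c\|Z^TZ'\|^2.$$
We have $E(Z)\ge F(Z(0))$, with equality exactly if all legs are shortest geodesics.

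An admissible star $Y$ is *balanced* if its legs are geodesics whose initial velocities $\Delta_i=XA_i+B_i$ at $X=Y(0)$ satisfy $\sum_iw_i\Delta_i=0$. Then also $\sum_iw_iA_i=0$. Moreover,
$$\text{all columns of all }Y_i(t)\text{ lie in the column span of }(X|\Delta_1|\cdots|\Delta_{k-1}),\tag{5}$$
a space of dimension at most $kp$.

With a balanced star we associate the symmetric bilinear form
$$b(Z,\widetilde Z)=(Z',\widetilde Z')+c\,(A,Z^T\widetilde Z'+\widetilde Z^TZ')-(\Lambda,Z^T\widetilde Z).$$
It is defined for stars with $p$ columns and any number of rows, and it is the sum of its values on corresponding rows. If the legs of $Z$ are smooth, integration by parts and $\sum_iw_iA_i=0$ give
$$b(Z,\widetilde Z)=-(\mathcal LZ,\widetilde Z)+\sum_iw_i\langle Z_i'(1)+cZ_i(1)A_i,\widetilde Z_i(1)\rangle-\Big\langle\sum_iw_iZ_i'(0),\widetilde Z(0)\Big\rangle.\tag{6}$$
Consequently,
$$b(q^TY,u)=0\qquad\text{for all }q\in\mathbb R^n,\ u\in\mathcal H_0.\tag{7}$$

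**Lemma 2.** *If $Y$ is balanced and $Z$ is admissible, then*
$$E(Z)-E(Y)=b(Z-Y,Z-Y)+c\,\|Z^TZ'-A\|^2.\tag{8}$$

*Proof.* Since $Z^TZ=I$,
$$E(Z)=b(Z,Z)+c\|Z^TZ'-A\|^2-c\|A\|^2+(\Lambda,I).$$
Subtract the same expression for $Y$. By (7), $b(Y,Z-Y)=0$, so $b(Z,Z)-b(Y,Y)=b(Z-Y,Z-Y)$. ∎

**Lemma 3.** *Let $n>kp$, let $X$ be a local minimizer of $F$, and let $Y$ consist of shortest geodesics from $X$ to the $U_i$. Then $Y$ is balanced and $b$ is positive semidefinite on $\mathcal H_0$.*

*Proof.* Every smooth variation $Z_s$ of $Y$ through admissible stars satisfies
$$E(Z_s)\ge F(Z_s(0))\ge F(X)=E(Y)$$
for small $s$. The center can be moved in any tangent direction, so the first variation formula yields $\sum_iw_i\Delta_i=0$.

By (5), there is a unit vector $q\in\mathbb R^n$ with $q^TY\equiv0$. For $u\in\mathcal H_0$ with smooth legs, the star
$$Z_s=(Y+s\,qu)(I+s^2u^Tu)^{-1/2}\tag{9}$$
is admissible. We have $Z_s-Y=s\,qu+\mathcal O(s^2)$ in $C^1$ and $Z_s^TZ_s'=A+\mathcal O(s^2)$. Thus (8) gives $0\le s^2b(u,u)+\mathcal O(s^3)$. The claim follows by density. ∎

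### 3.2 From linear independence to uniqueness

The next lemma is the main step. The endpoint derivatives of a lowest eigenfunction of $b$ form an approximate linear relation among the data. For independent data, its eigenvalue therefore cannot be small.

**Lemma 4.** *Let the data be independent, let $Y$ be balanced, and let $b$ be positive semidefinite on $\mathcal H_0$. Then*
$$b(u,u)\ge\sigma\max\{\|u\|^2,|u(0)|^2\}\qquad\text{for all }u\in\mathcal H_0.$$

*Proof.* For $0<\theta\le1$, let $N(u,z)=\theta(u,z)+(1-\theta)\langle u(0),z(0)\rangle$. Minimize $b(u,u)$ over $u\in\mathcal H_0$ with $N(u,u)=1$. Since $b(u,u)\ge\frac12\|u'\|^2-C\|u\|^2$ for some $C$, minimizing sequences are bounded in $H^1$. By the compact embedding into the continuous functions, the minimum $\lambda\ge0$ is attained at some $u$.

This minimizer satisfies $b(u,z)=\lambda N(u,z)$ for $z\in\mathcal H_0$. Hence its legs are smooth, and (6) gives
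$$\mathcal Lu=-\lambda\theta u,\qquad\sum_iw_iu_i'(0)=-\lambda(1-\theta)u(0).$$
For an arbitrary star $z$, formula (6) now reads
$$b(u,z)=\lambda N(u,z)+\sum_iw_i\langle u_i'(1),z_i(1)\rangle.$$
Take $z=q^TY$ with $|q|=1$. The left side vanishes by (7). Also $N(z,z)\le1$, because $\|Y_i(t)\|_2=1$, and so $|N(u,z)|\le1$. Maximizing over $q$ and using (1), we get
$$\lambda\ge\Big|\sum_iw_iU_i\,u_i'(1)^T\Big|\ge\sigma\Big(\sum_iw_i|u_i'(1)|^2\Big)^{1/2}.$$
By Lemma 1, the last sum bounds both $\|u\|^2$ and $|u(0)|^2$, so it is at least $N(u,u)=1$. Thus $\lambda\ge\sigma$. The two assertions follow from $\theta=1$ and $\theta\to0$. ∎

**Lemma 5.** *Under the assumptions of Lemma 4, $\|A_i\|_2\le\pi/\beta$, $\|B_i\|_2\le\pi$ and $\|Y_i'(t)\|_2\le\sqrt2\pi$. Moreover,*
$$\frac\sigma{81}\|u'\|^2\le b(u,u)\le5\|u'\|^2\qquad\text{for all }u\in\mathcal H_0.\tag{10}$$

*Proof.* Let $u$ be supported on leg $i$ and vanish at both of its ends. By (4) and (6), $b(u,u)\ge0$ means
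$$\int_0^1|v'|^2-2\beta\langle vA_i,v'\rangle-|vB_i^T|^2\,dt\ge0.$$
The choice $v=\sin(\pi t)v_0$ gives $\|B_i\|_2\le\pi$. The first two terms equal $|v'-\beta vA_i|^2-\beta^2|vA_i|^2$, so $v=\sin(\pi t)v_0e^{t\beta A_i}$ gives $\beta\|A_i\|_2\le\pi$. Hence $\|Y_i'\|_2^2=\|\Delta_i\|_2^2\le2\pi^2$.

As $\beta\ge1$, it follows that $c\|A_i\|_2\le\pi$ and $0\preceq\Lambda_i\preceq2\pi^2I$. Thus
$$b(u,u)\le\|u'\|^2+2\pi\|u\|\|u'\|\le5\|u'\|^2.$$
Likewise, $b(u,u)\ge\frac12\|u'\|^2-4\pi^2\|u\|^2$. With Lemma 4 and $\sigma\le1$, this yields $\sigma\|u'\|^2\le(2+8\pi^2)\,b(u,u)\le81\,b(u,u)$. ∎

**Theorem 6.** *Let $-1<\alpha\le-\frac12$, let $U_1,\dots,U_k\in St(n,p)$, and let the weights be positive.*

*(a) If $n>kp$, every local minimizer of $F$ is a global minimizer.*

*(b) If the frames are independent, there is exactly one barycenter $X$, and*
$$F(\widetilde X)\ge F(X)+\sigma\|\widetilde X-X\|_F^2\qquad\text{for all }\widetilde X\in St(n,p).\tag{11}$$
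*No $U_i$ is a cut point of $X$. The shortest geodesics from $X$ to the $U_i$ form a balanced star $Y$ in the column span of the data, for which the conclusions of Lemma 5 hold.*

*Proof.* (a) Let $X$ and $Y$ be as in Lemma 3. Let $Z$ consist of shortest geodesics from any $\widetilde X$ to the data. By (8), $F(\widetilde X)=E(Z)\ge E(Y)=F(X)$.

(b) Append a zero row to all frames. Since $n+1>kp$, Lemma 3 applies to a barycenter $X$ in $St(n+1,p)$ and provides a balanced star $Y$ with $b\succeq0$. The space in (5) contains the $kp$ independent columns of the data, so it equals their span. Therefore $Y$ lies in $St(n,p)$.

For every admissible star $Z$ in $St(n,p)$, Lemmas 2, 4 and 5 give
$$E(Z)-E(Y)\ge\max\Big\{\sigma\|Z(0)-X\|_F^2,\ \frac\sigma{81}\|Z'-Y'\|^2\Big\}.\tag{12}$$
Thus $E(Y)=F(X)$ also in $St(n,p)$, and (11) follows by choosing $Z$ as in (a). Finally, apply (12) to stars that differ from $Y$ on one leg only. This shows that each leg is the only shortest geodesic between its endpoints and has a positive definite index form. ∎

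**Remark (two frames).** Let $k=2$ and $w_1=w_2=\frac12$, so that $\sigma^2=\frac12(1-\|U_1^TU_2\|_2)$. An admissible star is a curve from $U_1$ to $U_2$, split at the middle of its parameter interval, and $E$ is a quarter of the curve's energy. Hence (12) shows that two independent frames are never cut points of each other, and that
$$\operatorname{Log}_{U_1}(U_2)=-2Y_1'(1).\tag{13}$$

**Remark (the constant).** Let $p=1$, $n=3$ and $U_{1,2}=(\cos\vartheta,\pm\sin\vartheta,0)^T$ with $\frac\pi4\le\vartheta<\frac\pi2$ and equal weights. Then $\sigma=\cos\vartheta$, and
$$F\big((\cos s,0,\sin s)^T\big)=\vartheta^2+\vartheta\cot\vartheta\,s^2+\mathcal O(s^4).$$
So the constant in (11) cannot be improved by more than the factor $\pi/2$, even as $\sigma\to0$.

### 3.3 Global barycentric coordinates

Interpolation requires the barycenter to vary regularly with the weights. In this subsection, zero weights are allowed.

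**Theorem 7.** *Let $-1<\alpha\le-\frac12$. The barycenter of independent frames is unique for all weights in the closed simplex, and it depends analytically on the frames and the weights. For fixed frames, the map $w\mapsto X(w)$ is an embedding of the simplex into $St(n,p)$.*

*Proof.* Apply Theorem 6 to the frames with positive weight. (If there is only one, $X$ is that frame.) It follows that $X$ is unique, lies in their span, and has none of them as a cut point. A frame $U_i$ with $w_i=0$ forms an independent pair with $X$, so it is not a cut point either.

Hence $F$ is analytic near $X$, jointly with the frames and weights. Its Hessian at $X$ is positive definite, by (11) or trivially in the case of one frame. The implicit function theorem yields an analytic branch of critical points. By uniqueness and compactness, the barycenter is continuous, so it coincides with this branch.

Let $\Delta_i=\operatorname{Log}_X(U_i)$. We claim that every relation $\sum_ia_i\Delta_i=0$ has $a\in\mathbb Rw$. Otherwise there are two independent relations, and the columns of $X,\Delta_1,\dots,\Delta_k$ span at most $(k-1)p$ dimensions. This is impossible, because that span contains the columns of all $U_i$.

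Thus $X(w)$ determines $w$. Differentiating $\operatorname{grad}F(X)=0$ in a direction $a\ne0$ with $\sum_ia_i=0$ gives
$$\operatorname{Hess}F(X)\big[DX(w)a\big]=2\sum_ia_i\Delta_i\ne0.$$
So the map is an injective immersion of a compact simplex. ∎

### 3.4 The role of the metric

The sign of the last term in (8) changes at the Euclidean metric, and so does the conclusion.

**Proposition 8.** *Let $\alpha>-\frac12$, $p\ge2$, $k\ge2$ and $n\ge kp$. There are independent frames $U_1,\dots,U_k\in St(n,p)$ and positive weights with more than one barycenter.*

*Proof.* Here $\beta<1$. Let $Q_1,\dots,Q_k$ be the first $k$ blocks of $p$ columns of $I_n$. Set $U_2=\cos\vartheta\,Q_1+\sin\vartheta\,Q_2$ with $0<\vartheta<\pi$, and $U_i=Q_i$ for $i\ne2$. These frames are independent.

Join $Q_1$ to $-Q_1$ by rotating its first two columns within their own plane, and each other column through the corresponding column of $Q_2$. This curve has squared length $(2\beta+p-2)\pi^2<p\pi^2$. By continuity, we can fix $\vartheta$ near $\pi$ with
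$$\operatorname{dist}(U_1,U_2)^2<p\vartheta^2.\tag{14}$$

For $\Gamma\in O(p)$, the isometry $Z\mapsto\operatorname{diag}(\Gamma,\dots,\Gamma,I_{n-kp})Z\Gamma^T$ fixes all $U_i$. Suppose the barycenter is unique for all positive weights. Then it is fixed by these isometries. Letting $w\to(\frac12,\frac12,0,\dots,0)$, we obtain a fixed point $X$ that is a barycenter for the limiting weights. It is thus the midpoint of a shortest geodesic from $U_1$ to $U_2$.

Only one such geodesic passes through $X$, so this geodesic is fixed as well. Its matrix $A$ satisfies $\Gamma A\Gamma^T=A$ for all $\Gamma$, whence $A=0$. Its squared length is then the sum of the Euclidean energies of its columns. Each column is a curve on the unit sphere joining points at angle $\vartheta$, so the sum is at least $p\vartheta^2$. This contradicts (14). ∎

## 4 A globally convergent scheme for barycenters and logarithms

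We return to $c\ge0$, independent data and positive weights. Let $Y$ be the star of Theorem 6(b). Since $Y$ lies in the span of the data, a compact QR-decomposition of $(U_1|\cdots|U_k)$ reduces the problem to $n=kp$, as is done for two frames in [27]. We then iterate on a Lagrange multiplier.

### 4.1 The multiplier iteration

For a tuple $P$ of $(p\times p)$-matrix functions, let $P^c=\operatorname{sym}P+\sqrt c\operatorname{skew}P$. For stars with $Z_i(1)=U_i$, consider the Lagrangian
$$\|Z'\|^2+2(P^c,Z^TZ')-\|\operatorname{skew}P\|^2.\tag{15}$$
Its supremum over $P$ is $E(Z)$ if $Z$ is admissible, and $+\infty$ otherwise. For fixed $P$, it is quadratic in $Z$.

Fix a degree $m$. Let $\mathcal P$ be the space of tuples $P$ whose legs are polynomials of degree less than $m$ and for which $\int_0^1\operatorname{sym}P_i\,dt$ does not depend on $i$. Let $\varphi=(\varphi_1,\dots,\varphi_d)^T$ be a basis of the scalar stars in $\mathcal H_0$ with polynomial legs of degree at most $2m$, chosen so that the $\varphi_j'$ are orthonormal. Here $d\le2km$. Put
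$$\Phi=\varphi\otimes I_p,\qquad Y_i^0(t)=(1-t)\sum_jw_jU_j+tU_i.$$
Note that $((Y^0)',Z')=0$ for all $Z\in\mathcal H_0$.

We seek $Z=Y^0+W\Phi$ with $W\in\mathbb R^{n\times dp}$. Writing $\int_w$ for $\sum_iw_i\int_0^1$, define
$$R(P)=\int_wY^0P^c\Phi'^T+(Y^0)'(P^c)^T\Phi^T,\qquad T(P)=\int_w\Phi P^c\Phi'^T+\Phi'(P^c)^T\Phi^T,$$
and $\mathcal AP=(R(P),T(P))$. For $\widetilde Z=\widetilde W\Phi$,
$$(Z',\widetilde Z')=\langle W,\widetilde W\rangle,\qquad(P^c,Z^T\widetilde Z'+\widetilde Z^TZ')=\langle R(P)+WT(P),\widetilde W\rangle.\tag{16}$$
If $I+T(P)\succ0$, then (15) is therefore minimal at $W=-R(P)(I+T(P))^{-1}$.

Since $w_i\ge\sigma^2$,
$$\|Z_i(t)\|_F\le\|Z'\|/\sigma\qquad\text{for }Z\in\mathcal H_0.\tag{17}$$
In particular, $|\varphi(t)|\le1/\sigma$. Bessel's inequality then gives $\|T(P)\|_F\le2\|P^c\|/\sigma$. From $\|Y^0\|_2\le1$, $\|(Y^0)'\|_2\le2$ and (16), we get $\|R(P)\|_F\le3\|P^c\|$. Hence $\|\mathcal A\|\le a$, where we set
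$$a=\frac{5\sqrt\beta}\sigma,\qquad\gamma=\frac\sigma{100},\qquad\ell=\frac{1200}{\gamma^3},\qquad\tau=\frac1{4a^2\ell+8}.$$

To keep the iteration under control in the spectral norm, we use the convex set
$$\mathcal K=\{(R,T)\mid\|R\|_2\le24,\ T=T^T,\ \gamma I\preceq I+T\preceq6I\}.$$
The Frobenius projection $\Pi$ onto $\mathcal K$ clips the singular values of $R$ and the eigenvalues of $I+T$.

---

**Algorithm 1** Safeguarded multiplier iteration

**Input:** independent frames $U_i$, positive weights $w_i$, metric parameter $\alpha$, degree $m$, number of steps $j_{\max}$.

1. Reduce to $n=kp$ by a compact QR-decomposition. Compute $\sigma$ and set $P\leftarrow0$.
2. Repeat steps 3–6 a total of $j_{\max}$ times.
3. Set $(\widehat R,\widehat T)\leftarrow\Pi(\mathcal AP)$ and $e\leftarrow\mathcal AP-(\widehat R,\widehat T)$.
4. Set $W\leftarrow-\widehat R(I+\widehat T)^{-1}$ and $Z\leftarrow Y^0+W\Phi$.
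5. Compute the element $G(P)\in\mathcal P$ such that, for all $H\in\mathcal P$,
$$(G(P),H)=2(\operatorname{skew}P,H)-2(H^c,Z^TZ')+\ell\langle e,\mathcal AH\rangle.$$
6. Update $P\leftarrow P-\tau G(P)$.

**Output:** the star $Z$, in the coordinates of step 1.

---

### 4.2 Convergence and cost

We count flops in exact arithmetic. As usual, a symmetric eigendecomposition or an SVD of order $N$ is charged $\mathcal O(N^3)$ flops.

**Theorem 9.** *Let $-1<\alpha\le-\frac12$. There is a constant $C$, depending only on $\alpha$, with the following property. Given independent frames, positive weights and $0<\epsilon<1$, let*
$$L=\log\frac{2p}{\sigma\epsilon},\qquad m=\lceil CL\rceil,\qquad j_{\max}=\lceil C\sigma^{-8}L\rceil.$$
*Then the output of Algorithm 1 satisfies*
$$\|Z_i(t)-Y_i(t)\|_F+\|Z_i'(t)-Y_i'(t)\|_F\le\epsilon\qquad\text{for all }i\text{ and }t\in[0,1].$$
*In particular, the barycenter $X$ and all $\operatorname{Log}_X(U_i)$ are obtained to accuracy $\epsilon$ in*
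$$\mathcal O\big(nk^2p^2+\sigma^{-8}k^3p^3L^4\big)$$
*flops. By (13), the same bound with $k=2$ holds for the minimal Riemannian logarithm of two independent frames.*

*Proof.* We write $x\lesssim y$ if $x\le C'\sigma^{-C'}y$ with $C'$ depending only on $\alpha$.

*Step 1: a convex potential.* On $\mathcal K$, let $f(R,T)=\operatorname{tr}(R(I+T)^{-1}R^T)$ and $W=-R(I+T)^{-1}$. Then
$$\nabla f=(-2W,-W^TW),\qquad D^2f\big[(\dot R,\dot T),(\dot R,\dot T)\big]=2\|(\dot R+W\dot T)(I+T)^{-1/2}\|_F^2.$$
As $\|W\|_2\le24/\gamma$, we have $0\preceq D^2f\preceq\ell I$. Averaging the Hessian along a segment shows that $\nabla f$ is $\ell$-Lipschitz on $\mathcal K$ and that
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\ell^{-1}\|\nabla f(x)-\nabla f(y)\|_F^2,\qquad x,y\in\mathcal K.\tag{18}$$
Expanding $Z=Y^0+W\Phi$ in step 5 with (16) gives
$$G(P)=\mathcal A^*\big(\nabla f(\Pi\mathcal AP)+\ell e\big)+2\operatorname{skew}P+G_0,\tag{19}$$
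where $\mathcal A^*$ is the adjoint of $\mathcal A|_{\mathcal P}$ and $G_0$ does not depend on $P$.

*Step 2: the exact multiplier.* Let $M_i=\int_0^1(1-t)\Lambda_i(t)\,dt$ and
$$S_i(t)=\int_0^t\Lambda_i(s)\,ds-M_i+\sum_jw_jM_j,\qquad P_*=S+\sqrt c\,A.$$
Then $S$ is symmetric, $\int_0^1S_i\,dt$ does not depend on $i$, and $\sum_iw_iS_i(0)=0$. Hence $(S,\Theta')=-(\Lambda,\Theta)$ for $\Theta\in\mathcal H_0$. For $\widetilde Z\in\mathcal H_0$ and any star $Z$, this yields
$$b(Z,\widetilde Z)=(Z',\widetilde Z')+(P_*^c,Z^T\widetilde Z'+\widetilde Z^TZ').$$
So $I+T(P_*)$ is the Galerkin matrix of $b$. By (10), its spectrum lies in $[\sigma/81,5]$.

For unit vectors $q\in\mathbb R^n$ and $y\in\mathbb R^{dp}$, equations (7) and (10) give
$$|q^TR(P_*)y|=|b(q^T(Y-Y^0),y^T\Phi)|\le5\|q^T(Y-Y^0)'\|\le5\|q^TY'\|<23.$$
Here we used that $q^T(Y^0)'$ is orthogonal to $q^T(Y-Y^0)'$. Thus $\mathcal K$ contains the ball of radius $\sigma/500$ around $\mathcal AP_*$.

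*Step 3: a polynomial reference point.* By Lemma 5, the generators in (2) satisfy $\|\Omega_i\|_2\le3\pi$ and $\|\mu A_i\|_2\le2\pi$. The legs of $Y$ and $P_*$ are therefore entire, with spectral norms bounded by an absolute constant on the complex disc $|t|\le4$.

Truncate their Taylor series. Correct the truncation of $Y_i$ by a multiple of $t$ to restore its endpoint, and that of $P_{*,i}$ by a constant to restore its mean. This produces a star $\widehat Y$ of degree at most $m$ with $\widehat Y_i(1)=U_i$, and a multiplier $\bar P\in\mathcal P$, such that on every leg and for all $t\in[0,1]$
$$\|\widehat Y-Y\|_F,\ \|\widehat Y'-Y'\|_F,\ \|\bar P-P_*\|_F\ \le\ \eta:=C_0\sqrt p\,2^{-m},$$
with $C_0$ absolute. By the choice of $m$, we may assume that $\eta$ is below any fixed bound of the form $\sigma^{C'}/C'$. Step 2 then gives $\bar x:=\mathcal A\bar P\in\mathcal K$.

Let $\bar W$ and $\bar Y=Y^0+\bar W\Phi$ be the result of steps 3–4 of the algorithm for $\bar P$. For $P_*$, these steps return the Galerkin approximation of $Y$ with respect to $b$. By Céa's lemma and (10), the derivative of its error has norm $\lesssim\|\widehat Y'-Y'\|\le\eta$. Since $\nabla f$ is Lipschitz,
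$$\|\bar Y'-Y'\|\lesssim\eta.\tag{20}$$
At $\bar P$ we have $e=0$. The other two terms in step 5 cancel when $P_*$ and $Y$ are inserted, because $Y^TY'=A$. With (17), (20) and the spectral bounds on $Y$ and $Y'$, we conclude that
$$\|G(\bar P)\|\lesssim\eta.\tag{21}$$

*Step 4: descent.* Let $P\in\mathcal P$ be arbitrary, with $e$, $W$ and $\widehat T$ as in the algorithm. Put
$$H=P-\bar P,\qquad s=\operatorname{skew}H,\qquad\widehat x=\Pi\mathcal AP,\qquad\delta=\nabla f(\widehat x)-\nabla f(\bar x),$$
$$\omega=\ell^{-1}\|\delta\|_F^2+\ell\|e\|_F^2+\|s\|^2.$$
By (19), $g:=G(P)-G(\bar P)=\mathcal A^*(\delta+\ell e)+2s$. We have $\mathcal AH=(\widehat x-\bar x)+e$. Also $\langle e,\widehat x-\bar x\rangle\ge0$, because $\Pi$ projects onto a convex set containing $\bar x$. With (18),
$$(g,H)\ge\ell^{-1}\|\delta\|_F^2+\langle\delta,e\rangle+\ell\|e\|_F^2+2\|s\|^2\ge\omega/2.$$
The Cauchy–Schwarz inequality gives $\|g\|^2\le(2a^2\ell+4)\omega$. By the choice of $\tau$,
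$$\|H-\tau g\|^2\le\|H\|^2-\tau\omega/2.\tag{22}$$

*Step 5: a global error bound.* We show that $\omega$ controls $\|H\|^2$. The definitions of $W$ and $\bar W$ imply, with $e=(e_R,e_T)$,
$$R(H)+\bar WT(H)=(\bar W-W)(I+\widehat T)+e_R+\bar We_T.$$
The Frobenius norm of the right side is at most $3\|\delta\|_F+25\gamma^{-1}\|e\|_F\le4\sqrt{\ell\omega}$.

By the definition of $\mathcal P$, there is a symmetric star $\Theta\in\mathcal H_0$ of degree at most $m$ with $\Theta'=\operatorname{sym}H$. The star $\widetilde Z=\widehat Y\Theta\in\mathcal H_0$ has degree at most $2m$. Since $\|\widehat Y\|_2\le2$ and $\|\widehat Y'\|_2\le6$, it satisfies $\|\widetilde Z'\|\le8\|\Theta'\|$. Thus (16) gives
$$(H^c,\bar Y^T\widetilde Z'+\widetilde Z^T\bar Y')\le32\sqrt{\ell\omega}\,\|\Theta'\|.$$
By (17) and (20), replacing both $\bar Y$ and $\widehat Y$ by $Y$ changes the left side by an amount $\lesssim\eta\|H\|\|\Theta'\|$. This is at most $\frac12\|H\|\|\Theta'\|$ for our $m$. After the replacement, the left side is
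$$(H^c,\Theta'+A\Theta+\Theta A)=\|\Theta'\|^2+\sqrt c\,(s,A\Theta+\Theta A)\ge\|\Theta'\|^2-\pi\|s\|\|\Theta'\|.$$
Here we used that $A\Theta+\Theta A$ is skew and that $\sqrt c\,\|A_i\|_2\le\pi\sqrt c/(1+c)\le\pi/2$. Altogether,
$$\|H\|\le\|\Theta'\|+\|s\|\le32\sqrt{\ell\omega}+(\pi+1)\sqrt\omega+\tfrac12\|H\|,$$
and hence $\|H\|^2\le5000\,\ell\omega$.

*Step 6: conclusion.* By (22), $\|H-\tau g\|\le\rho\|H\|$ with $\rho^2=1-\tau/(10^4\ell)$. Thus $1-\rho$ is at least an absolute multiple of $\sigma^8/\beta$, independently of $n$, $p$ and $m$. The iterates satisfy
$$\|P_{j+1}-\bar P\|\le\rho\|P_j-\bar P\|+\tau\|G(\bar P)\|.$$
With $\|\bar P\|\lesssim\sqrt p$ and (21), we get $\|P_j-\bar P\|\lesssim\sqrt p\,(\rho^j+2^{-m})$. By the Lipschitz continuity of $\nabla f\circ\Pi$ and (20), the same bound holds for $\|Z'-\widehat Y'\|$, where $Z$ is the star computed from $P_j$.

A polynomial $h$ of degree less than $2m$ satisfies $\max_{[0,1]}\|h\|_F\le2m\|h\|_{L^2(0,1)}$, as its Legendre expansion shows. So the pointwise errors of $Z$ and $Z'$ are $\lesssim m\sqrt p\,(\rho^j+2^{-m})$. This is at most $\epsilon$ if $C$ is large enough.

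The QR-decomposition and the transformation of $Z(0)$ and the endpoint velocities back to $\mathbb R^{n\times p}$ cost $\mathcal O(nk^2p^2)$ flops. In the loop, all matrices have order at most $2kmp$, and all integrals are evaluated exactly by quadrature with $\mathcal O(km)$ nodes. One pass thus costs $\mathcal O((kmp)^3)$ flops. ∎

## 5 Interpolating splines

The argument of Section 3 also applies to an energy of higher order. Let $t_1<\dots<t_k$, and let $J\subseteq\{1,\dots,k\}$ contain $1$ and $k$. Given frames $U_i$ and tangent vectors $V_j$ at $U_j$ for $j\in J$, call an $H^2$-curve $Z:[t_1,t_k]\to St(n,p)$ an *interpolant* if $Z(t_i)=U_i$ for all $i$ and $Z'(t_j)=V_j$ for $j\in J$. Following Hofer and Pottmann [11], we minimize the acceleration measured in the ambient space,
$$E_2(Z)=\int_{t_1}^{t_k}\|Z''\|_F^2\,dt.$$

**Theorem 10.** *If the $N=(k+|J|)p$ columns of the matrices $U_i$ and $V_j$ are linearly independent, then exactly one interpolant minimizes $E_2$. Its columns lie in the span of these $N$ columns.*

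*Proof.* Append zero rows so that $n>N+2p$. It suffices to prove both claims in this larger space, since the minimizer then lies in the original one. Interpolants exist because $St(n,p)$ is connected. A minimizer $Y$ exists by weak compactness in $H^2$.

Let $\mathcal G_0$ consist of the $H^2$-functions with $Z(t_i)=0$ for all $i$ and $Z'(t_j)=0$ for $j\in J$. For $Z\in\mathcal G_0$ and small $s$, the orthonormal polar factor of $Y+sZ$ is an interpolant. Its derivative at $s=0$ is $Z-Y\Theta$, where $\Theta=\operatorname{sym}(Y^TZ)\in\mathcal G_0$.

Put $K=Y''^TY''\in L^1$ and $S=Y'^TY'\in H^1$. Then $\operatorname{sym}(Y^TY'')=-S$, and stationarity gives
$$\int\langle Y'',Z''\rangle=\int\langle Y'',(Y\Theta)''\rangle=\int\langle K,\Theta\rangle+\langle S',\Theta'\rangle-\langle S,\Theta''\rangle=\int\langle K,\Theta\rangle+2\langle S',\Theta'\rangle.$$
The last step uses that $\Theta'$ vanishes at both ends. Define the symmetric form
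$$b_2(Z,\widetilde Z)=\int\langle Z'',\widetilde Z''\rangle-\langle K,Z^T\widetilde Z\rangle-2\langle S',(Z^T\widetilde Z)'\rangle,$$
which acts row by row. We have shown that the rows of $Y$ belong to
$$\mathcal S=\{u\in H^2\mid b_2(u,z)=0\text{ for all }z\in\mathcal G_0\}.$$
As in Lemma 2, every interpolant satisfies
$$E_2(Z)-E_2(Y)=b_2(Z-Y,Z-Y).\tag{23}$$

Next, we claim that the linear map
$$u\mapsto\big(u(t_1),\,u'(t_1),\,b_2(u,\cdot)\big)\tag{24}$$
is injective on $H^2$. Let $u$ be in its kernel. Testing with $z(s)=\int_s^{t_k}(t-s)h(t)\,dt$ for arbitrary $h\in L^2$ yields
$$u''(t)=\int_{t_1}^t\big[(t-s)(uK+2u'S')(s)-2(uS')(s)\big]\,ds.$$
The coefficients are integrable and $u(t_1)=u'(t_1)=0$. Gronwall's inequality, applied to $|u|+|u'|$, gives $u=0$.

For $u\in\mathcal S$, the functional $b_2(u,\cdot)$ vanishes on $\mathcal G_0$, which has codimension $N$ among the row-valued functions. By (24), $\dim\mathcal S\le N+2p<n$. The rows of $Y$ are therefore dependent, so $q^TY\equiv0$ for a unit vector $q$. The variation (9), together with (23), shows that $b_2$ is positive semidefinite on $\mathcal G_0$.

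Suppose $u\in\mathcal G_0$ and $b_2(u,u)=0$. Then $u\in\mathcal S$, so there are vectors $a_i,\tilde a_j\in\mathbb R^p$ with
$$b_2(u,z)=\sum_iz(t_i)a_i+\sum_{j\in J}z'(t_j)\tilde a_j\qquad\text{for all }z\in H^2.$$
The left side vanishes on the rows of $Y$, since they lie in $\mathcal S$ and $u\in\mathcal G_0$. Hence $\sum_iU_ia_i+\sum_jV_j\tilde a_j=0$. By independence, all coefficients vanish, and (24) gives $u=0$.

Thus $b_2$ is positive definite on $\mathcal G_0$, and $Y$ is unique by (23). Finally, consider the orthogonal map that fixes the span of the data and negates its orthogonal complement. It sends minimizers to minimizers, so it fixes $Y$. ∎

## 6 Discussions

For tall frames, linear independence can take the place of closeness. Under the Euclidean metric, and under all metrics with $-1<\alpha<-\frac12$, one singular value of the data certifies that the barycenter problem is globally well posed and bounds the cost of solving it. Proposition 8 shows that the canonical metric does not have this property. This is a reason to prefer the Euclidean metric when a few distant frames are to be averaged or interpolated.

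The results have two limitations. Independence requires $k\le n/p$, so large samples in small dimension are not covered. Also, Theorem 9 is a statement about complexity. Its constants and the exponent of $\sigma$ have not been optimized, and Algorithm 1 has not been tested numerically. For nearby frames, where $\sigma$ is small, the local methods of [19, 26, 27] remain the natural choice.
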